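# Simultaneous Sieve Inference for Time-Varying Nonlinear Regression with $2+\delta$ Moments and Nearly $n$ Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous confidence regions centered at the sieve least squares estimator in time-inhomogeneous nonlinear time series regression. The theory of Ding and Zhou needs more than eight moments and $p\ll n^{2/7}$ basis functions. Even for independent data with $q$ moments, the results known to us stop at $p\approx n^{1-2/q}$. We remove this trade-off by studentization. For every $q>2$, one covariate and geometrically decaying dependence, a multiplier bootstrap region has asymptotically exact coverage for $p$ up to $n/(\log n)^{C(q)}$. Its average width is asymptotically that of the Gaussian region with known variance. The range includes cases in which the estimator is not uniformly consistent. The theory allows autoregressions, serially correlated errors, additive components and sufficiently fast polynomial decay of dependence. We also show that the conclusion fails at $q=2$.

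## 1. Introduction

Economic and financial series often have nonlinear dynamics that drift over time, and their errors are often heavy tailed. The first feature calls for a large sieve. The second has so far limited the size of the sieve for which simultaneous inference can be justified. We show that this limit is not needed.

Consider the regression
$$
Y_i=\sum_{j=1}^r m_j(t_i,X_{j,i})+\epsilon_i,\qquad t_i=i/n,\quad 1\le i\le n, \tag{1.1}
$$
where $r$ is fixed and the covariates may be lagged responses. Each $m_j$ is estimated by ordinary least squares (OLS), with $c$ basis functions in time and $d$ in the covariate. Write $p=cd$. Our goal is a simultaneous confidence region (SCR) for the surface $m_j$.

### 1.1. Some related results

Kernel estimators for time-varying nonlinear regression were studied in [18, 20]. Ding and Zhou [10] introduced the sieve SCR and its multiplier bootstrap; see their Theorems 4.1 and 4.3 and the revised version [11]. The condition $\Theta(1)=o(1)$ of [10] forces $p\ll n^{2/7}$ and $q>8$, where $q$ is the number of finite moments. For stationary sieve M-regression, Luo and Zhou [15] allow at most $n^{2/5-\delta}$ basis functions. For partitioning estimators with martingale errors, the coupling of [3] assumes $p^3/n\to0$.

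For independent data, uniform rates and confidence bands for series estimators are developed in [1, 2, 5]. These results require at least $p\lesssim n^{1-2/q}$, up to logarithms. The restriction has a simple cause. The largest error can be almost $n^{1/q}$, and it moves the estimator locally by about $n^{1/q}p/n$. This exceeds the standard deviation $\sqrt{p/n}$ once $p\gg n^{1-2/q}$.

Self-normalization is known to weaken moment conditions; see [13] for independent and [6] for dependent summands. Maxima of self-normalized sums are treated in [4, 14, 23]. The introduction of [24] reviews further work, including a result of Su and Zhao under marginal moments and a correlation gap. These papers concern finitely many sums of observed variables. Our statistic is a continuous field, its weights depend on the whole sample, and one large error contaminates many of the residuals used to studentize it.

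### 1.2. Overview of the results and novelties

We keep the OLS estimator and use a moving block multiplier bootstrap as in [10, 21]. We add one explicit small term to the variance estimator, with no new tuning parameter; see (4.1). Put
$$
p_*=cd\quad\text{if } r=1,\qquad p_*=cd^2\quad\text{if } r\ge2 .
$$
The contributions are as follows.

1. For every $q>2$, the SCR is asymptotically exact for $p_*\le n/(\log n)^{C(q)}$ under geometric decay of dependence. Under sufficiently fast polynomial decay it is exact for $p_*\le n^{1-\kappa}$, for any given $\kappa>0$ (Theorems 4.1 and 4.2, Corollary 4.3). As far as we know, this range is new even for independent data.
2. The critical value has leading term $\sqrt{2\log p}$ when $p$ is a power of $n$ and the decay is geometric. Heavy tails do not change the average width to first order.
3. The conclusion fails for $q=2$, even with independent errors whose squares are uniformly integrable (Theorem 4.4). OLS is undefined for $p>n$, so for $r=1$ the range of $p$ is also optimal up to logarithms.

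The proof does not show that large errors are negligible, because they are not. It shows that a point influenced by $J$ blocks of large errors has squared studentized error at most about $S^2+2J$, where $S$ is nearly Gaussian. Such points are rare, so the supremum is attained elsewhere. Removing large summands and using their independence from the rest is an idea from the theory of self-normalized sums [13]. Our control of the least squares kernel is in the spirit of [5, 12].

Section 2 gives the assumptions, Section 3 the estimator and Section 4 the main results. The proofs are in Appendix A. Appendix B collects auxiliary lemmas, and Appendix C verifies the assumptions for common sieves.

## 2. The model and assumptions

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|_1,|\cdot|_2$ for vector norms. All objects may depend on $n$, except $r$, $q$, the constant $C_0$ and the map $u$ below.

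Let $X_i=(X_{1,i},\dots,X_{r,i})$. Suppose that $(X_i,\epsilon_i)=G_i(\mathcal F_i)$ is square integrable, where $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$ and the $\eta_i$ are i.i.d. Let $\mathcal F_{i,k}$ be $\mathcal F_i$ with $\eta_{i-k}$ replaced by an independent copy. The physical dependence measure of [19] is
$$
\delta(k)=\max_{i\le n}\|G_i(\mathcal F_i)-G_i(\mathcal F_{i,k})\|_2 .
$$
We do not require $G_i$ to vary smoothly with $i$.

As in [10], the covariates are mapped to the unit interval. Fix a strictly increasing Lipschitz function $u:\mathbb R\to\mathbb R$ whose range contains $(0,1)$. Inference is made on $\mathcal X=u^{-1}((0,1))$, which may be all of $\mathbb R$. Put $U_i=(u(X_{j,i}))_{j\le r}$.

**Assumption 2.1.** For some $q>2$ and all $i$, on the event $\{U_i\in(0,1)^r\}$,
$$
\mathbb E(\epsilon_i\mid X_i)=0,\qquad \mathbb E(|\epsilon_i|^q\mid X_i)\le C_0 .
$$
On $(0,1)^r$, the law of $U_i$ has a density bounded by $C_0$.

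Throughout, $\nu=1/2-1/q$.

**Assumption 2.2.** The integer $L=L_n$, used below as the bootstrap window, satisfies
$$
L\ge\log^{12}n,\qquad \sum_{k\ge\lfloor L^{1/4}\rfloor}\delta(k)\le n^{-7/\nu}.
$$

**Example 2.1 (Nonlinear autoregression).** Let $Y_i=m(t_i,Y_{i-1})+s(t_i,Y_{i-1})\eta_i$, with $t_i=0$ for $i\le0$. Suppose that $m$ is bounded, $s$ lies between two positive constants, and the recursion is an $L^2$ contraction uniformly in $t$. Then $\delta(k)$ decays geometrically [22].

If $\eta_i$ is centered, has $q$ moments and has a bounded, continuous, positive density, Assumption 2.1 holds on any bounded interval with $u$ affine. If $\eta_i$ is Student with more than two degrees of freedom and $u$ is its distribution function, it holds with $\mathcal X=\mathbb R$. In both cases the density of $U_i$ is also bounded below on $(0,1)$.

## 3. Sieve estimation

### 3.1. Sieve least squares

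Let $\mathcal Z=[0,1]\times(0,1)$, $\mathcal W=[0,1]\times(0,1)^r$ and $W_i=(t_i,U_i)$. For $z=(t,y)\in\mathcal Z$, write $m_j(z)=m_j(t,u^{-1}(y))$. For $w=(t,y_1,\dots,y_r)$, write $w^{(j)}=(t,y_j)$. Functions on $\mathcal W$ are extended by zero, so observations with $W_i\notin\mathcal W$ are discarded. We identify the components by requiring $\int_0^1m_j((t,y))\,dy=0$ for $j\ge2$.

Let $\mathbb S$ be the tensor product of a $c$-dimensional space of functions of $t$ and a $d$-dimensional space of functions of $y$, both containing the constants. The sieve is
$$
V=\Big\{f(w)=\sum_{j=1}^rf_j(w^{(j)}):\ f_j\in\mathbb S,\ \ \int_0^1f_j(t,y)\,dy=0\text{ for }j\ge2\Big\}.
$$
The components $f_j$ are determined by $f$. Let $\mathbf b(w)=\sum_j\mathbf b_j(w^{(j)})$ be a basis of $V$, written as a vector.

Let $\mu_n$ be the empirical measure of $W_1,\dots,W_n$ restricted to $\mathcal W$, and let $\mu=\mathbb E\mu_n$. Put $\Pi=\int\mathbf b\mathbf b^\top d\mu$ and $\widehat\Pi=\int\mathbf b\mathbf b^\top d\mu_n$, and define
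$$
K_j(z,w)=\mathbf b_j(z)^\top\Pi^{-1}\mathbf b(w),\qquad \widehat K_j(z,w)=\mathbf b_j(z)^\top\widehat\Pi^{-1}\mathbf b(w).
$$
Thus $f_j(z)=\int K_j(z,\cdot)f\,d\mu$ for $f\in V$. The OLS estimator and the residuals of the retained observations are
$$
\widehat m_j(z)=\frac1n\sum_i\widehat K_j(z,W_i)Y_i,\qquad \widehat\epsilon_i=Y_i-\sum_j\widehat m_j(W_i^{(j)}).
$$

### 3.2. Conditions on the sieve

Divide the time axis into $c$ equal intervals and each covariate axis into $d$ equal intervals. We call their products *cells*. Let $|s|_{\mathbb T}$ be the distance from $s$ to the nearest integer. For $z=(t,y)$ and $w'=(t',y_1',\dots,y_r')\in\mathcal W$, put
$$
\kappa_D(s)=\frac{D}{1+D|s|_{\mathbb T}},\qquad k_j(z,w')=\kappa_c(t-t')\,\kappa_d(y-y_j').
$$
For $z'=(t',y')$, put $\rho(z,z')=c|t-t'|+d|y-y'|$.

**Assumption 3.1.** The matrix $\Pi$ is invertible. For all $j$, all $w$, and all $z,z'$ in a common cell,
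$$
|K_j(z,w)|\le C_0k_j(z,w),\qquad |K_j(z,w)-K_j(z',w)|\le C_0\,\rho(z,z')\,k_j(z,w).
$$

**Assumption 3.2.** (a) For all $j$ and $z$,
$$
h_j^2(z):=\operatorname{Var}\Big(n^{-1/2}\sum_iK_j(z,W_i)\epsilon_i\Big)\ge p/C_0 .
$$
(b) Some $f^0\in V$ satisfies $\max_j\sup_z|m_j(z)-f^0_j(z)|\le\sqrt{p/n}\,\log^{-3}n$.

Part (a) plays the role of the eigenvalue condition in [10]. Part (b) is weaker than the approximation error $O(n^{-\gamma})$, $\gamma>1/2$, assumed there.

**Proposition 3.1.** Let $c=o(n)$. If $r\ge2$, let $d$ exceed a sufficiently large constant. Suppose that one of the following holds.

- The bases are local in the sense of Appendix C, and the densities of the $U_i$ on $(0,1)^r$ lie between two positive constants.
- The bases are trigonometric, $c$ and $d$ are odd, and the $U_i$ are uniform on $(0,1)^r$.

Then Assumption 3.1 holds, and $\int K_j(z,\cdot)^2d\mu\ge p/C$.

Local bases include B-splines with equispaced knots, the Haar basis and Lipschitz periodized Daubechies wavelets. The last bound gives Assumption 3.2(a) in two standard settings. In the first, $X_i$ is $\mathcal F_{i-1}$-measurable, $\mathbb E(\epsilon_i\mid\mathcal F_{i-1})=0$, and $\mathbb E(\epsilon_i^2\mid X_i)$ is bounded below. In the second, the errors are independent of the covariates and their covariance matrix has eigenvalues bounded below.

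## 4. Statistical inference for the regression functions

### 4.1. Problem setup and proposed statistics

For $2-L\le s\le n$, let $I_s=\{s,\dots,s+L-1\}\cap\{1,\dots,n\}$. Every index lies in exactly $L$ of these windows. Define
$$
\widehat h_j^2(z)=\frac1{nL}\sum_s\Big(\sum_{i\in I_s}\widehat K_j(z,W_i)\widehat\epsilon_i\Big)^2+\frac1{nL}\sum_ik_j(z,W_i)^2\,\widehat\epsilon_i^{\,2}. \tag{4.1}
$$
The first term is the usual moving block variance estimator. At a typical point, the second is smaller by a factor of order $1/L$. It lets the standard error respond to a nearby large residual even where $\widehat K_j(z,W_i)$ vanishes. Our statistic is
$$
T_j(z)=\frac{\sqrt n\,(\widehat m_j(z)-m_j(z))}{\widehat h_j(z)} .
$$
The proofs show that $\widehat\Pi$ is invertible and $\inf_z\widehat h_j(z)>0$ with probability tending to one. Off this event the statistics may be defined arbitrarily.

### 4.2. Asymptotic distribution of the statistic

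Let $Z_j$ be the centered Gaussian field on $\mathcal Z$ with the same covariances as $\sum_iK_j(z,W_i)\epsilon_i/(\sqrt n\,h_j(z))$.

**Theorem 4.1.** Suppose that Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and that
$$
p_*\le nL^{-30/\nu}. \tag{4.2}
$$
Then the following hold for each $j$.

(1) We have
$$
\sup_{x\in\mathbb R}\Big|\mathbb P\big(\sup_z|T_j(z)|\le x\big)-\mathbb P\big(\sup_z|Z_j(z)|\le x\big)\Big|\to0 .
$$

(2) For every deterministic sequence $z_n$, we have $T_j(z_n)\Rightarrow\mathcal N(0,1)$, and $\widehat h_j(z_n)/h_j(z_n)\to1$ in probability. Moreover,
$$
\int_{\mathcal Z}\Big|\frac{\widehat h_j(z)}{h_j(z)}-1\Big|\,dz\to0\quad\text{in probability}.
$$

### 4.3. Multiplier bootstrap and the confidence region

Let $R_s$ be i.i.d. standard normal variables, independent of the data. Put
$$
\Xi=\frac1{\sqrt{nL}}\sum_sR_s\sum_{i\in I_s}\mathbf b(W_i)\widehat\epsilon_i,\qquad \widehat T_j(z)=\frac{\mathbf b_j(z)^\top\widehat\Pi^{-1}\Xi}{\widehat h_j(z)} .
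$$
Let $\widehat c_\alpha$ be the $(1-\alpha)$ quantile of $\sup_z|\widehat T_j(z)|$ given the data.

**Theorem 4.2.** Under the assumptions of Theorem 4.1, for every fixed $\alpha\in(0,1)$,
$$
\mathbb P\Big(|\widehat m_j(z)-m_j(z)|\le\widehat c_\alpha\,\widehat h_j(z)/\sqrt n\ \text{ for all }z\in\mathcal Z\Big)\to1-\alpha . \tag{4.3}
$$
Moreover, $|\widehat c_\alpha^{\,2}-2\log p|\le C\log L$ with probability tending to one.

**Corollary 4.3.** Suppose that Assumptions 2.1, 3.1 and 3.2 hold with any $q>2$. Then Theorems 4.1 and 4.2 apply in each of the following cases.

1. $\delta(k)\le C\chi^k$ for some $\chi<1$, $L=\lceil\log^{12}n\rceil$, and $p_*\le n/(\log n)^{361/\nu}$.
2. For some $\kappa\in(0,1)$, $\delta(k)\le Ck^{-\tau}$ with $\tau>1+840/(\nu^2\kappa)$, $L=\lfloor n^{\kappa\nu/30}\rfloor$, and $p_*\le n^{1-\kappa}$.

The corollary follows by substitution in Assumption 2.2 and (4.2). The numerical constants have not been optimized.

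**Remark 4.1 (Smoothness and moments).** Let $r=1$, let $m_1$ be Hölder of order $s>0$ on $\mathcal Z$, and use splines of order greater than $s$ with $c=d$. Assumption 3.2(b) then holds with $p\asymp(n\log^6n)^{1/(s+1)}$. The restriction $p\lesssim n^{1-2/q}$ would require $q>2+2/s$, whereas Corollary 4.3(1) covers all $s>0$ and $q>2$. With martingale difference errors, $h_1^2\asymp p$, so the average width is Stone's rate $n^{-s/(2s+2)}$ [17] up to logarithms. For $r\ge2$, the same choice covers all $s>1/2$ and $q>2$.

**Remark 4.2 (Exact coverage without uniform consistency).** Take $r=d=1$, uniform covariates, $m_1=0$, and the indicators of $c=n^{4/5}$ time cells. Let the errors be i.i.d., symmetric and independent of the covariates, with $\mathbb P(|\epsilon_i|>x)=x^{-4}$ for $x\ge1$. By Lévy's inequality, each cell average exceeds a fixed $A$ in modulus with probability at least $C^{-1}A^{-4}n^{-3/5}$. The cells are independent, so $\sup_z|\widehat m_1(z)|\to\infty$ in probability. Nevertheless (4.3) holds.

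**Remark 4.3 (Scope).** Our hypotheses are not all implied by those of [10]. We use conditional moments and Assumption 3.1. Under polynomial decay we need a large $\tau$, while [10] permits smaller $\tau$ when $p$ grows slowly and $q$ is large. We do not determine whether the second term of (4.1) can be dropped, or whether $cd^2$ can be replaced by $cd$ when $r\ge2$.

### 4.4. Sharpness of the moment condition

**Theorem 4.4.** Along the squares $n$, there is a model with $r=1$, $p=\sqrt n$ and $L=\lceil\log^{12}n\rceil$ that has the following properties. For each $n$ the pairs $(X_i,\epsilon_i)$ are i.i.d., and the $\epsilon_i^2$ are uniformly integrable over $n$. Assumption 2.1 holds with $q=2$, and Assumptions 3.1 and 3.2 hold. The probability in (4.3) tends to $0$.

## Appendix A. Technical proofs

In Sections A.1–A.5 we work under the assumptions of Theorem 4.1 and take $n$ large. Constants $C$ do not depend on $n$, and "w.h.p." means with probability tending to one. Put
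$$
N=n/p_*,\qquad\theta=N^{-\nu},\qquad\ell=\lfloor L^{1/4}\rfloor,\qquad\omega=L^{-1/4}.
$$
We repeatedly use
$$
\log n\le L^{1/12},\qquad\omega\le\log^{-3}n,\qquad\sqrt{p/n}\le N^{-1/2}\le\theta\le L^{-30}.
$$
Write $\mathsf K(w,w')=\sum_jK_j(w^{(j)},w')$ and $\mathsf k(w,w')=\sum_jk_j(w^{(j)},w')$. Then $\mathsf K$ is the symmetric reproducing kernel of $V$ in $L^2(\mu)$, and $|\mathsf K|\le C_0\mathsf k$. A sequence has *range* $\ell$ if its subfamilies indexed by sets at mutual distance at least $\ell$ are mutually independent.

### A.1. Kernel bounds and finite range approximation

**Lemma A.1.** On $\mathcal Z\times\mathcal W$ we have $4/9\le k_j\le p$. The function $k_j$ changes by at most a constant factor when its arguments move within their cells. Moreover,
$$
k_j(z,w)\,\mathsf k(w,w')\le Cp_*\,k_j(z,w'), \tag{A.1}
$$
$$
\int k_j(z,\cdot)\,d\mu\le C\log^2n,\quad\int k_j(z,\cdot)^2d\mu\le Cp,\quad\int k_j(z,\cdot)\,\mathsf k(\cdot,w')\,d\mu\le C\log^3n\;k_j(z,w'). \tag{A.2}
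$$

*Proof.* We have $2/3\le\kappa_D\le D$, and $\kappa_D(s)\le2\kappa_D(s')$ if $|s-s'|\le1/D$. For $D\le n$, a shift of $\kappa_D$ has integral at most $C\log n$, and its square has integral at most $CD$. This holds both for Lebesgue measure on $[0,1]$ and for the uniform measure on $\{t_i\}$. Since $\mu$ is at most $C_0$ times a product of these measures, the first two bounds in (A.2) follow.

The function $1/\kappa_D$ is subadditive, so
$$
\kappa_D(s)\kappa_D(s')\le\big(\kappa_D(s)+\kappa_D(s')\big)\,\kappa_D(s+s').
$$
Apply this to the time factors of $k_j(z,w)k_{j'}(w^{(j')},w')$, and also to the covariate factors when $j'=j$. When $j'\ne j$, the covariate factors involve different coordinates of $w$. Their product is then at most $d^2$ and has integral at most $C\log^2n$. As $\kappa_d\ge2/3$, this gives (A.1) and the last bound in (A.2). ∎

For $f\in V$ and $z,z'$ in a common cell, the reproducing property and Assumption 3.1 give
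$$
|f_j(z)-f_j(z')|\le C\rho(z,z')\sqrt p\,\|f\|_{L^2(\mu)}. \tag{A.3}
$$
So if $\|f\|_{L^2(\mu)}\le n^C$, it suffices to bound $f_j$ on a sufficiently fine grid of $n^{O(1)}$ points. The resulting error is smaller than any prescribed power of $1/n$. We call this the *grid argument*.

Define $(X_i^*,\epsilon_i^*)$ by replacing all $\eta_{i-k}$, $k\ge\ell$, in $G_i(\mathcal F_i)$ by independent copies, with fresh copies for each $i$. The starred sequence has range $\ell$, and $(X_i^*,\epsilon_i^*)$ has the law of $(X_i,\epsilon_i)$. Define $U_i^*$ and $W_i^*$ accordingly.

**Lemma A.2.** W.h.p., for every $i$, the points $W_i$ and $W_i^*$ are both outside $\mathcal W$ or in a common cell. In the second case,
$$
|\epsilon_i-\epsilon_i^*|\le n^{-7},\qquad|\epsilon_i^*|\le n,\qquad\max_j\sup_z|K_j(z,W_i)-K_j(z,W_i^*)|\le Cn^{-5}.
$$
Moreover, for every $z$,
$$
\Big\|\sum_i\big(K_j(z,W_i)\epsilon_i-K_j(z,W_i^*)\epsilon_i^*\big)\Big\|_2\le C/n. \tag{A.4}
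$$

*Proof.* Put $\Delta=n^{-7/\nu}\le n^{-14}$. The $k$th increment of the martingale $\mathbb E(G_i(\mathcal F_i)\mid\eta_{i-k},\dots,\eta_i)$ has $L^2$ norm at most $\delta(k)$. Assumption 2.2 therefore gives $\|U_i-U_i^*\|_2+\|\epsilon_i-\epsilon_i^*\|_2\le C\Delta$.

Let $E_i$ be the event that both differences are at most $\Delta^{1/2}$ and that $W_i,W_i^*$ are both outside $\mathcal W$ or in a common cell. If only the last condition fails, one of $U_i,U_i^*$ lies in $(0,1)^r$ within $\Delta^{1/2}$ of a cell boundary. Hence
$$
\mathbb P(E_i^c)\le C\Delta+Cd\Delta^{1/2}\le Cn^{-3/\nu}.
$$
On $E_i$, the kernel bound follows from (A.3) with $f=K_j(z,\cdot)$, whose norm is at most $C\sqrt p$. Markov's inequality gives the bound on $\epsilon_i^*$.

The $i$th summand in (A.4) has $L^2$ norm at most $Cn^{-5}$ on $E_i$. By Hölder's inequality, its norm on $E_i^c$ is at most $Cp\,\mathbb P(E_i^c)^{\nu}\le Cn^{-2}$. ∎

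Let $M=(n/p)^{1/q}$. If $W_i^*\in\mathcal W$, put
$$
\xi_i=\epsilon_i^*1\{|\epsilon_i^*|\le M\}-\mathbb E\big(\epsilon_i^*1\{|\epsilon_i^*|\le M\}\mid X_i^*\big),\qquad\zeta_i=\epsilon_i^*-\xi_i .
$$
Otherwise put $\xi_i=\zeta_i=0$. Both variables are centered given $X_i^*$, and Assumption 2.1 gives
$$
|\xi_i|\le2\theta\sqrt{n/p},\quad\mathbb E(\xi_i^2\mid X_i^*)\le C,\quad\mathbb E(|\zeta_i|\mid X_i^*)\le C\theta\sqrt{p/n},\quad\mathbb E(\zeta_i^2\mid X_i^*)\le C\theta^2. \tag{A.5}
$$

**Lemma A.3.** W.h.p., the following hold for all $j$, $z$ and $w'$.

(a) The bounds (A.2) hold with $\mu_n$ in place of $\mu$, and $\sum_ik_j(z,W_i)^2\xi_i^2\le Cnp$.

(b) The matrix $\widehat\Pi$ is invertible, and $|\widehat K_j(z,w')-K_j(z,w')|\le L\theta\,k_j(z,w')$.

(c) If $F\in V$ and $|F|\le A\,k_j(z,\cdot)$, then $|\sum_iF(W_i)\xi_i|\le AL\sqrt{np}$. Here $F$ and $A$ may be random.

*Proof.* (a) By Lemmas A.1 and A.2, it suffices to use the starred variables and one $z$ and one $w'$ in each cell. The four sums have nonnegative terms, bounded respectively by $p/n$, $p^2/n$, $Ck_j(z,w')/N$ and $4np\theta^2$. Apply the last statement of Lemma B.1.

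(b) Let $\Delta_j(z,w')=\int K_j(z,\cdot)\mathsf K(\cdot,w')\,d(\mu_n-\mu)$. Passing to the starred variables changes it by $O(n^{-4})$. By (A.1) and (A.2), the terms of the starred empirical sum are at most $Ck_j(z,w')/N$ in modulus. Their second moments sum to at most $Ck_j(z,w')^2\log^3n/N$. Lemma B.1 and the grid argument give, w.h.p.,
$$
|\Delta_j(z,w')|\le L^{1/2}N^{-1/2}k_j(z,w')\quad\text{for all }j,z,w'.
$$
Define $\mathcal D:V\to V$ by $\mathcal Df(w')=\int f\,\mathsf K(\cdot,w')\,d(\mu_n-\mu)$. By the reproducing property,
$$
\mathcal Df(w')=\int f(w)\sum_{j'}\Delta_{j'}(w^{(j')},w')\,d\mu(w).
$$
For given $j$ and $z$, equip $V$ with the norm $\sup_w|f(w)|/k_j(z,w)$. By (A.2), the operator norm of $\mathcal D$ is at most $CL^{3/4}\theta$. The matrix of $I+\mathcal D$ is $\Pi^{-1}\widehat\Pi$. Hence $\widehat\Pi$ is invertible and $\widehat K_j(z,\cdot)=(I+\mathcal D)^{-1}K_j(z,\cdot)$. The Neumann series proves (b).

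(c) By (A.5), Lemma B.1 and the grid argument, w.h.p.
$$
\sup_w\Big|\sum_i\mathsf K(w,W_i)\xi_i\Big|\le C\sqrt{np\,\ell\log n}.
$$
Now use $\sum_iF(W_i)\xi_i=\int F(w)\sum_i\mathsf K(w,W_i)\xi_i\,d\mu(w)$ and (A.2). ∎

### A.2. Light and heavy blocks

From now on $j$ is fixed. Cut each cell of $\mathcal Z$ into $L^4\times L^4$ congruent boxes and choose one point in each box. These points form a set $\mathcal N$ with $|\mathcal N|=pL^8$. Let $z^\circ$ denote the chosen point in the box of $z$, so that $\rho(z,z^\circ)\le2L^{-4}$.

For $v,v'\in\mathbb R^n$, put
$$
\langle v,v'\rangle_{\mathsf w}=\frac1L\sum_s\Big(\sum_{i\in I_s}v_i\Big)\Big(\sum_{i\in I_s}v_i'\Big)=\sum_{i,i'}\Big(1-\frac{|i-i'|}L\Big)_+v_iv_{i'}' .
$$
The associated seminorm satisfies $|v|_{\mathsf w}\le|v|_1$ and $|v|_{\mathsf w}\le\sqrt L\,|v|_2$.

Let $\sigma(z)=\sqrt n\,h_j(z)\ge\sqrt{np/C_0}$ and $\Gamma(z,z')=\operatorname{Cov}(Z_j(z),Z_j(z'))$. For $z\in\mathcal N$, define
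$$
a_i(z)=\frac{K_j(z,W_i^*)\xi_i}{\sigma(z)},\quad e_i(z)=\frac{K_j(z,W_i^*)\zeta_i}{\sigma(z)},\quad g_i(z)=\frac{k_j(z,W_i^*)|\zeta_i|}{\sigma(z)},\quad H(z)=\sum_ig_i(z).
$$
Write $a,e,g$ for the corresponding vectors. Then $|e_i|\le C_0g_i$, and (A.2) and (A.5) give
$$
|a_i|\le C\theta,\qquad\sum_i\mathbb Ea_i^2\le C,\qquad\sum_i\mathbb Ee_i^2\le C\theta^2,\qquad\mathbb EH\le C\theta\log^2n. \tag{A.6}
$$

Let $B_b=\{(b-1)L+1,\dots,bL\}\cap\{1,\dots,n\}$. Let $S_b(z)$ be the sum of $a_i(z)$ over $i\in B_b$ with $i\le bL-\ell$, and put $S(z)=\sum_bS_b(z)$. The $S_b$ are independent, centered and bounded by $CL\theta$.

Call $B_b$ *heavy at $z$* if $\sum_{i\in B_b}g_i(z)>1/L$, and *light* otherwise. Let $J(z)$ be the number of heavy blocks. By Markov's inequality,
$$
\sum_b\mathbb P(B_b\text{ is heavy at }z)\le L\,\mathbb EH(z)\le\varpi:=L^{-28}. \tag{A.7}
$$

**Lemma A.4.** For $z,z'\in\mathcal N$, we have $|\operatorname{Cov}(S(z),S(z'))-\Gamma(z,z')|\le C\omega$. W.h.p., for all $z,z'\in\mathcal N$,
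$$
|S(z)|\le C\sqrt{\log n},\qquad\Big|\sum_ia_i(z)-S(z)\Big|\le\frac C{\log n},\qquad\big|\langle a(z),a(z')\rangle_{\mathsf w}-\Gamma(z,z')\big|\le C\omega, \tag{A.8}
$$
$$
J(z)\le2\log n,\qquad\sum_{B_b\text{ light}}\ \sum_{i\in B_b}g_i(z)\le L^{-1/2}. \tag{A.9}
$$

*Proof.* We have $\mathbb Ea_i^2\le C\kappa_c(t-t_i)^2/(nc)$. Over one residue class modulo $L$, the sum of $\kappa_c(t-t_i)^2$ is at most $C(c^2+cn/L)\le Ccn/L$. The indices omitted from $S$ form $\ell$ residue classes, so their second moments sum to at most $C\ell/L$.

By Lemma B.1, $\sum_ia_i-S$ has standard deviation at most $C\omega$, and w.h.p. it is at most $C\omega\sqrt{\log n}$ in modulus on $\mathcal N$. Also $\|\sum_ie_i\|_2\le C\sqrt\ell\,\theta$. With (A.4), this shows that the covariances of $\sum_ia_i$ and of $S$ are within $C\omega$ of $\Gamma$. Bernstein's inequality then bounds $|S|$.

The mean of $\langle a(z),a(z')\rangle_{\mathsf w}$ differs from $\operatorname{Cov}(\sum_ia_i(z),\sum_ia_i(z'))$ by at most $C\ell^2/L$. As a sum over $s$, it has range $2L$ and terms bounded by $CL\theta^2$. By Cauchy–Schwarz, the absolute first moments of these terms sum to at most $C$. Lemma B.1 therefore bounds the deviation from the mean by $CL\theta\sqrt{\log n}\le\omega$. This proves (A.8).

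If $J(z)\ge k$, there are $\lceil k/2\rceil$ heavy blocks whose indices have the same parity. Blocks of the same parity are independent, so (A.7) gives $\mathbb P(J(z)\ge k)\le\varpi^{k/2}$. A union bound over $\mathcal N$ proves the first part of (A.9).

Finally, the contributions of the light blocks are nonnegative, are at most $1/L$, and have range $2$. Lemma B.1 bounds their sum by $C(\theta\log^2n+L^{-1}\log n)\le L^{-1/2}$. ∎

### A.3. Reduction of the studentized statistic

This subsection is deterministic: we work on the events of Lemmas A.2–A.4. Fix $z\in\mathcal Z$, and evaluate $\sigma,a,e,g,H,S,J$ at $z^\circ$. Put $x=a+e$ and
$$
v_i(z)=\frac{\widehat K_j(z,W_i)\widehat\epsilon_i}\sigma,\qquad Q(z)^2=\sum_i\frac{k_j(z,W_i)^2\widehat\epsilon_i^{\,2}}{\sigma^2},\qquad D(z)^2=\frac{n\widehat h_j^2(z)}{\sigma^2}=|v(z)|_{\mathsf w}^2+\frac{Q(z)^2}L .
$$
The errors in the next lemma need not be small, because $H$ can be very large. They are, however, small relative to $1+D(z)$.

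**Lemma A.5.** We have
$$
\Big|\frac{n(\widehat m_j(z)-m_j(z))}\sigma-\sum_ix_i\Big|\le\frac C{\log n}+CL^{-3}(1+H),\qquad|v(z)-x|_{\mathsf w}\le CL^{-3}(1+H), \tag{A.10}
$$
$$
Q(z)\le C(1+H),\qquad1+H\le CL^{7/6}(1+D(z)). \tag{A.11}
$$
In particular, the terms $CL^{-3}(1+H)$ in (A.10) are at most $(1+D(z))/L$.

*Proof.* **Step one: the numerator.** For retained observations, put $\beta_i=Y_i-f^0(W_i)-\epsilon_i^*$. Then $|\beta_i|\le C\sqrt{p/n}\log^{-3}n$, and
$$
n(\widehat m_j-m_j)(z)=\sum_i\widehat K_j(z,W_i)(\xi_i+\zeta_i)+\sum_i\widehat K_j(z,W_i)\beta_i+n(f_j^0-m_j)(z).
$$
By Lemma A.3(a,b), the last two terms are at most $C\sqrt{np}/\log n$ in modulus.

The function $F=\widehat K_j(z,\cdot)-K_j(z^\circ,\cdot)$ belongs to $V$ and satisfies $|F|\le CL^{-4}k_j(z^\circ,\cdot)$. Hence $|\sum_iF(W_i)\xi_i|\le CL^{-3}\sigma$ by Lemma A.3(c), and $|\sum_iF(W_i)\zeta_i|\le CL^{-4}\sigma H$. Replacing $W_i$ by $W_i^*$ in the remaining sum costs $O(n^{-3})$. This proves the first bound in (A.10).

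**Step two: the residuals.** Let $\phi(w)=\sum_{j'}\widehat m_{j'}(w^{(j')})-f^0(w)$. By Lemma A.3,
$$
|\phi(w)|\le CL\sqrt{p/n}+\frac Cn\sum_{i'}\mathsf k(w,W_{i'})|\zeta_{i'}| .
$$
By (A.1) and Lemma A.3(a), for every $w'$,
$$
\Big(\sum_ik_j(z^\circ,W_i)^2\,\mathsf k(W_i,w')^2\Big)^{1/2}\le C\sqrt{np_*\log^3n}\;k_j(z^\circ,w')\le nL\theta\,k_j(z^\circ,w').
$$
Since $\widehat\epsilon_i-\epsilon_i^*=\beta_i-\phi(W_i)$, Minkowski's inequality gives
$$
\Big(\sum_ik_j(z^\circ,W_i)^2(\widehat\epsilon_i-\epsilon_i^*)^2\Big)^{1/2}\le CL\theta\,\sigma(1+H). \tag{A.12}
$$
By Lemma A.3(a) and $|g|_2\le H$, we also have $(\sum_ik_j(z^\circ,W_i)^2\epsilon_i^{*2})^{1/2}\le C\sigma(1+H)$. These two bounds give $Q(z)\le C(1+H)$. Together with the bound on $F$, they give $|v(z)-x|_2\le CL^{-4}(1+H)$, which proves the second bound in (A.10).

**Step three: the standard error controls $H$.** Write $\zeta_i=\widehat\epsilon_i-\xi_i-(\widehat\epsilon_i-\epsilon_i^*)$. Then (A.12) gives
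$$
|g|_2\le C\big(Q(z)+1+L\theta(1+H)\big).
$$
The heavy blocks contain at most $JL$ indices, so (A.9) and Cauchy–Schwarz give $H\le1+L^{2/3}|g|_2$. Since $L^{5/3}\theta\to0$, we obtain $1+H\le CL^{2/3}(1+Q(z))$. Finally, $Q(z)\le\sqrt L\,D(z)$. ∎

**Lemma A.6.** We have $1-C\omega\le D(z)\le1+C\omega+CH$, and
$$
|T_j(z)|\le\sqrt{S^2+2J}+C/\log n. \tag{A.13}
$$
If $J=0$, then $|D(z)-1|\le C\omega$ and $|T_j(z)-S|\le C/\log n$.

*Proof.* By (A.8), $|a|_{\mathsf w}=1+O(\omega)$. The upper bound on $D(z)$ then follows from Lemma A.5 and $|e|_{\mathsf w}\le C_0H$.

Let $e'$ be the restriction of $e$ to the heavy blocks, and put $\chi=|e'|_{\mathsf w}$. By (A.9), $|e-e'|_1\le CL^{-1/2}$. Let $\mathcal S$ be the set of $s$ for which $I_s$ meets a heavy block. Then $|\mathcal S|\le2JL$, so Cauchy–Schwarz gives
$$
\Big|\sum_ie_i'\Big|=\frac1L\Big|\sum_{s\in\mathcal S}\sum_{i\in I_s}e_i'\Big|\le\sqrt{2J}\,\chi . \tag{A.14}
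$$
Consider the vectors of window sums, divided by $\sqrt L$. The vector of $e'$ is supported on $\mathcal S$. The part of the vector of $a$ on $\mathcal S$ has Euclidean norm at most $C\sqrt J\,L\theta$, and its remaining part is orthogonal to the vector of $e'$. Hence
$$
|x|_{\mathsf w}\ge\sqrt{|a|_{\mathsf w}^2+\chi^2}-C\sqrt J\,L\theta-CL^{-1/2}\ge\sqrt{1+\chi^2}-C\omega .
$$
By Lemma A.5, $D(z)\ge|v(z)|_{\mathsf w}\ge|x|_{\mathsf w}-(1+D(z))/L$. Therefore
$$
D(z)\ge(1-C\omega)\sqrt{1+\chi^2}.
$$
Combining this with (A.8), (A.10) and (A.14), we get
$$
|T_j(z)|\le(1+C\omega)\frac{|S|+\sqrt{2J}\,\chi}{\sqrt{1+\chi^2}}+\frac C{\log n}.
$$
The first fraction is at most $\sqrt{S^2+2J}$, which is $O(\sqrt{\log n})$. This proves (A.13). If $J=0$, then $H\le L^{-1/2}$, and the last claims follow from the bounds on $D(z)$, (A.8) and (A.10). ∎

### A.4. The Gaussian field and the location of the supremum

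Put
$$
\lambda=\sqrt{2\max\{\log(p/L^4),0\}},\qquad\mathsf M=\max_{z\in\mathcal N}|Z_j(z)| .
$$
Note that $|\mathcal N|e^{-\lambda^2/2}\le L^{12}$.

**Lemma A.7.** For all $z$, $|\sigma(z)/\sigma(z^\circ)-1|\le L^{-3}$. W.h.p., $\sup_z|Z_j(z)|-\mathsf M\le1/\log n$ and $\mathsf M>\lambda$.

*Proof.* By (A.4), Assumption 3.1 and Lemma B.1,
$$
\|\sigma(z)Z_j(z)-\sigma(z^\circ)Z_j(z^\circ)\|_2\le CL^{-4}\sqrt{\ell np}+C/n\le L^{-3}\sigma(z^\circ).
$$
This proves the first claim. The field $\sigma Z_j$ is the $j$th component of a Gaussian element of $V$ whose norm is w.h.p. at most $n^C$. Gaussian tails and the grid argument give $\sup_z|Z_j(z)-Z_j(z^\circ)|\le CL^{-3}\sqrt{\log n}$ w.h.p., which proves the second claim.

For the third, we may assume $p>L^4$. Choose $z_1,\dots,z_p\in\mathcal N$, one in each cell. Then $\sum_kk_j(z_k,w)\le Cp\log^2n$ for every $w$. For $\gamma\in\mathbb R^p$, (A.4), Lemma B.1 and Cauchy–Schwarz give
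$$
\operatorname{Var}\Big(\sum_k\gamma_kZ_j(z_k)\Big)\le\frac{C\ell}p\int\Big(\sum_k|\gamma_k|k_j(z_k,\cdot)\Big)^2d\mu+C|\gamma|_2^2\le C\ell\log^4n\,|\gamma|_2^2\le L|\gamma|_2^2 .
$$
Thus each row of the correlation matrix has squared Euclidean norm at most $L$. It has at most $L\log^2n\le L^2$ entries larger than $\varrho=1/\log n$ in modulus. Greedy selection yields $p'\ge p/L^2$ points whose pairwise correlations are at most $\varrho$.

By Slepian's inequality, $\mathsf M$ is stochastically at least
$$
\sqrt{1-\varrho}\,\max_{1\le k\le p'}\mathsf g_k+\sqrt\varrho\,\mathsf g_0 ,
$$
where the $\mathsf g_k$ are independent standard normal variables. Let $\lambda_1=\sqrt{2\log(p/L^3)}$. Since $p'\,\mathbb P(\mathsf g_1>\lambda_1)\ge L/(C\sqrt{\log n})\to\infty$, the displayed variable is at least $\lambda_1-O_{\mathbb P}(\log^{-1/2}n)$. As $\lambda_1-\lambda\ge\log L/\sqrt{2\log n}$ and $L\to\infty$, the claim follows. ∎

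**Lemma A.8.** Let $\mathcal N_1=\{z\in\mathcal N:J(z)\ge1\}$. Then $|\mathcal N_1|e^{-\lambda^2/2}\to0$ in probability. W.h.p., $S(z)^2+2J(z)<\lambda^2$ for all $z\in\mathcal N_1$.

*Proof.* By (A.7), the first quantity has mean at most $L^{12}\varpi$.

Fix $z\in\mathcal N$ and $1\le k\le2\log n$. If $J(z)=k$, there is a set $\mathcal B$ of $\lceil k/2\rceil$ heavy blocks of the same parity. For a given $\mathcal B$, let $S_{\mathcal B}$ be $S(z)$ without the terms from the blocks in $\mathcal B$ and their neighbors. Then $|S(z)-S_{\mathcal B}|\le CkL\theta\le\omega$. Moreover, $S_{\mathcal B}$ and the events that the individual blocks of $\mathcal B$ are heavy are mutually independent.

The variable $S_{\mathcal B}$ has variance at most $1+C\omega$ and independent terms bounded by $CL\theta$. For $0\le y\le\sqrt{2\log n}$, Bernstein's inequality gives
$$
\mathbb P(|S_{\mathcal B}|\ge y-\omega)\le2\exp\Big(-\frac{(y-\omega)_+^2}{2(1+C\omega)}\Big)\le Ce^{-y^2/2}.
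$$
Take $y^2=(\lambda^2-2k)_+$ and sum over $\mathcal B$, using (A.7). This yields
$$
\mathbb P\big(J(z)=k,\ S(z)^2+2k\ge\lambda^2\big)\le C\varpi^{k/2}e^{k}e^{-\lambda^2/2}.
$$
The sum over $k$ and $z\in\mathcal N$ is at most $CL^{12}\varpi^{1/2}=CL^{-2}$. Larger values of $k$ are excluded by (A.9). ∎

### A.5. Proof of Theorems 4.1 and 4.2

Let $F_n$ be the distribution function of $\mathsf M$. By Lemma B.2(b), it is continuous and
$$
\sup_y\big(F_n(y+C/\log n)-F_n(y)\big)\to0. \tag{A.15}
$$

**Proof of Theorem 4.1.** Apply Lemma B.2(a) to the vectors $(S_b(z))_{z\in\mathcal N}$, and then apply Lemma B.2(c) with the covariance bound of Lemma A.4. We obtain
$$
\sup_y\Big|\mathbb P\big(\max_{\mathcal N}|S|\le y\big)-F_n(y)\Big|\le C(L^2\theta^2\log^7n)^{1/6}+C\sqrt\omega\log n\to0 .
$$
By Lemma A.7, $\max_{\mathcal N}|S|>\lambda$ w.h.p. By Lemma A.8, this maximum is then attained outside $\mathcal N_1$. Lemmas A.6 and A.8 give $|T_j(z)|\le\lambda+C/\log n$ if $z^\circ\in\mathcal N_1$, and $|T_j(z)-S(z^\circ)|\le C/\log n$ otherwise. Hence, w.h.p.,
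$$
\Big|\sup_z|T_j(z)|-\max_{\mathcal N}|S|\Big|\le C/\log n .
$$
By (A.15) and Lemma A.7, the distribution functions of $\sup|T_j|$ and $\sup|Z_j|$ are both uniformly close to $F_n$. This proves (1).

For (2), we have $\mathbb P(J(z_n^\circ)\ge1)\le\varpi$, and $S(z_n^\circ)\Rightarrow\mathcal N(0,1)$ by Lindeberg's theorem. Lemma A.6 transfers the limit to $T_j(z_n)$. Lemmas A.6 and A.7 also give, w.h.p. for all $z$,
$$
|\widehat h_j(z)/h_j(z)-1|\le C\omega+CH(z^\circ).
$$
The remaining claims follow from $\mathbb EH\le C\theta\log^2n\to0$ and Markov's inequality. ∎

**Proof of Theorem 4.2.** Condition on all variables except the multipliers. Work on the events of Lemmas A.2–A.4, and on the event $|\mathcal N_1|e^{-\lambda^2/2}\le1/L$. Their intersection holds w.h.p. Put
$$
\Lambda(v)=L^{-1/2}\sum_sR_s\sum_{i\in I_s}v_i\sim\mathcal N(0,|v|_{\mathsf w}^2),
$$
so that $\widehat T_j(z)=\Lambda(v(z))/D(z)$. The bounds in the next three paragraphs hold with conditional probability $1-o(1)$.

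First, the least squares property gives $|\widehat\epsilon_i|\le Cn^{3/2}$. So on each box, $\Lambda(v(\cdot))$ is the $j$th component of an element of $V$ with norm at most $n^C$. Gaussian tails, the grid argument and Lemma A.5 give, for all $z$,
$$
|\Lambda(v(z))-\Lambda(x(z^\circ))|\le CL^{-3}\sqrt{\log n}\,(1+H(z^\circ))\le3D(z)/L. \tag{A.16}
$$

Second, suppose $z^\circ\notin\mathcal N_1$. Then $|e|_{\mathsf w}\le CL^{-1/2}$ and $D(z)=1+O(\omega)$. A union bound over $\mathcal N$ and (A.16) give $|\widehat T_j(z)-\Lambda(a(z^\circ))|\le C/\log n$ for all such $z$.

Third, at a point of $\mathcal N_1$, each of $|\Lambda(a)|$ and $|\Lambda(x)|/|x|_{\mathsf w}$ is at least $\lambda$ with probability at most $Ce^{-\lambda^2/2}$. So both are below $\lambda$ throughout $\mathcal N_1$. Lemmas A.5 and A.6 give $|x(z^\circ)|_{\mathsf w}\le(1+3/L)D(z)$. By (A.16), $|\widehat T_j(z)|\le\lambda+C/\log n$ whenever $z^\circ\in\mathcal N_1$.

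By (A.8) and Lemma B.2(c), the conditional distribution function of $\max_{\mathcal N}|\Lambda(a)|$ is within $C\sqrt\omega\log n$ of $F_n$. In particular, this maximum exceeds $\lambda$ with conditional probability $1-o(1)$. The three bounds above then show that it is within $C/\log n$ of $\sup_z|\widehat T_j(z)|$. By (A.15),
$$
\sup_y\Big|\mathbb P\big(\sup_z|\widehat T_j(z)|\le y\mid\text{data}\big)-F_n(y)\Big|\to0\quad\text{in probability}.
$$
Consequently, for every small $\varepsilon>0$, w.h.p.
$$
F_n^{-1}(1-\alpha-\varepsilon)\le\widehat c_\alpha\le F_n^{-1}(1-\alpha+\varepsilon).
$$
The distribution function of $\sup|T_j|$ is uniformly close to the continuous function $F_n$. Letting $\varepsilon\downarrow0$ proves (4.3). Finally, Lemma A.7 and a union bound give $\lambda^2\le\widehat c_\alpha^{\,2}\le2\log(pL^8)+C$ w.h.p. ∎

### A.6. Proof of Theorem 4.4

Take $m_1=0$, $d=1$, and the indicators of $c=\sqrt n$ time cells, each containing $N=\sqrt n$ observations. Let the $X_i$ be uniform on $(0,1)$ and let $u$ be the identity. Put $\gamma=(\log n)^{-1/4}$ and
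$$
\epsilon_i=\mathsf g_i+\gamma N^{-1/2}-N^{1/2}\iota_i .
$$
Here $\mathsf g_i$ is standard normal, $\iota_i$ is Bernoulli with mean $\gamma/N$, and all variables are independent. Then $\mathbb E\epsilon_i=0$ and $\|\epsilon_i-\mathsf g_i\|_2^2\le\gamma\to0$, so the squares are uniformly integrable. The kernel $K_1(z,\cdot)$ is $c$ times the indicator of the cell of $z$, and the stated assumptions follow.

For cell $k$, let $A_k$ be $\sqrt N$ times the average of its $\mathsf g_i$. The $A_k$ are independent standard normal variables. They are independent of all the $\iota_i$ and all the residuals.

Call cell $k$ *regular* if all its $\iota_i$ vanish and $\widehat h_1^2\le c(1+L^{-1/2})$ at its midpoint. The first requirement fails with probability at most $\gamma$. Given that it holds, the first term of (4.1), divided by $c$, is a Gaussian quadratic form with mean at most $1$ and variance at most $2L/N$. The second term, divided by $c$, has mean $O(1/L)$. Thus each cell is regular with probability $1-o(1)$, and w.h.p. at least $c/2$ cells are regular.

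Regularity is independent of the $A_k$. Also
$$
c\,\mathbb P\big(A_1>\sqrt{2\log c}-\gamma/2\big)\ge\frac{\exp\big(\gamma\sqrt{2\log c}/2\big)}{C\sqrt{\log c}}\to\infty .
$$
So w.h.p. some regular cell has $A_k>\sqrt{2\log c}-\gamma/2$. On that cell $\sqrt n\,\widehat m_1=\sqrt c\,(A_k+\gamma)$, and hence
$$
\sup_z|T_1(z)|\ge\sqrt{2\log c}+\gamma/3 .
$$
The numerator of $\widehat T_1$ is constant on each cell, and its conditional variance is at most $\widehat h_1^2(z)$. A union bound gives
$$
\widehat c_\alpha\le\sqrt{2\log(2c/\alpha)}=\sqrt{2\log c}+o(\gamma).
$$
The coverage probability therefore tends to zero. ∎

## Appendix B. Some auxiliary lemmas

We use Bernstein's inequality in the following form. If independent centered variables are bounded by $B$ and have total variance $v^2$, their sum exceeds $y$ in modulus with probability at most $2\exp\{-y^2/(2v^2+2By/3)\}$.

**Lemma B.1.** Let $(V_i)$ have range $\ell\le n$, and let $\sum_i\mathbb EV_i^2\le v^2$. Then $\operatorname{Var}(\sum_iV_i)\le\ell v^2$. If $|V_i|\le B$, then for every fixed $A$, with probability at least $1-n^{-A}$,
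$$
\Big|\sum_i(V_i-\mathbb EV_i)\Big|\le C_A\big(v\sqrt{\ell\log n}+B\ell\log n\big).
$$
If $0\le V_i\le B$, then with the same probability $\sum_iV_i\le C_A(\sum_i\mathbb EV_i+B\ell\log n)$.

*Proof.* Split the sum into $\ell$ residue classes, each consisting of independent variables. Apply Bernstein's inequality in each class and combine the classes by Cauchy–Schwarz. For the last claim, take $v^2=B\sum_i\mathbb EV_i$. ∎

**Lemma B.2.** Let $Z$ be a centered Gaussian vector in $\mathbb R^P$, $3\le P\le n^C$, with all variances in $[1/2,2]$. Let $F$ be the distribution function of $|Z|_\infty$.

(a) Let $S$ be a sum of at most $n$, and at least four, independent centered vectors with entries bounded by $B$. If $\operatorname{Cov}S=\operatorname{Cov}Z$, then
$$
\sup_y|\mathbb P(|S|_\infty\le y)-F(y)|\le C(B^2\log^7n)^{1/6}.
$$

(b) For $\varepsilon>0$, $\sup_y(F(y+\varepsilon)-F(y))\le C\varepsilon\sqrt{\log n}$.

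(c) If $Z'$ is centered Gaussian and its covariances are within $\Delta$ of those of $Z$, then
$$
\sup_y|\mathbb P(|Z'|_\infty\le y)-F(y)|\le C\sqrt\Delta\,\log n .
$$

(d) If $Z'$ is centered Gaussian with the same variances as $Z$ and covariances at least as large, then $\max_kZ_k$ is stochastically at least $\max_kZ_k'$.

*Proof.* Part (a) is Proposition 2.1 of [7]. With $n'$ summands, rescale them by $\sqrt{n'}$ and take the moment parameter there to be $2\sqrt{n'}B$. Part (b) is Nazarov's inequality, Lemma A.1 of [7]. Part (c) is the Gaussian comparison inequality, Proposition 2.1 of [8]. Both are applied to $(Z,-Z)$. Part (d) is Slepian's inequality [16]. ∎

**Lemma B.3 (cf. [9]).** Let $A$ be a symmetric block matrix indexed by a metric space. Suppose that its spectrum lies in $[1/C,C]$ and that its blocks vanish for indices at distance greater than $C$. Then the blocks of $A^{-1}$ have norm at most $C'e^{-\mathrm{dist}/C'}$, where $C'$ depends only on $C$.

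*Proof.* We have $A^{-1}=C^{-1}\sum_{k\ge0}(I-A/C)^k$. The $k$th power has norm at most $(1-C^{-2})^k$ and vanishes at distances greater than $kC$. ∎

## Appendix C. Verification for common sieves

We call $\psi_1,\dots,\psi_D$ a *local basis* on $[0,1]$ if the following hold with $C$ independent of $D$.

- The span contains the constants, and the Lebesgue Gram matrix has spectrum in $[1/C,C]$.
- We have $|\psi_a|\le C\sqrt D$, and $\psi_a(s)=0$ when $|s-a/D|_{\mathbb T}>C/D$.
- Each $\psi_a$ is $CD^{3/2}$-Lipschitz on each interval of the uniform partition into $D$ intervals.

**Proof of Proposition 3.1.** We first treat local bases. Write $E_D(s)$ for any function of the form $CD\exp(-D|s|_{\mathbb T}/C)$, where $C$ may change between occurrences. Then $E_D\le C\kappa_D$, and
$$
\frac1n\sum_iE_c(t-t_i)E_c(t_i-t')\le E_c(t-t').
$$

**Step one: one covariate.** Let $\mu_0$ be the product of the uniform measure on $\{t_i\}$ and Lebesgue measure, so that $\mu\asymp\mu_0$. The Gram matrix of the time basis over $\{t_i\}$ differs from its Lebesgue version by a banded matrix with entries $O(c/n)$. Hence the tensor basis in the variables $(t,y_j)$ has a banded, well conditioned Gram matrix under $\mu$.

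Let $P_j$ be the reproducing kernel of this tensor space in $L^2(\mu)$. By Lemma B.3,
$$
|P_j(z,w')|\le E_c(t-t')E_d(y-y_j').
$$
Since the covariate basis spans the constants, $P_j(z,\cdot)\in V$. For $r=1$ we have $K_1=P_1$.

**Step two: additive components.** For $f\in V$, put $\bar f(t)=\sum_{j'}\int|f_{j'}(t,y)|\,dy$. The kernel $P_j$ reproduces $f_j$, and the other components do not depend on $y_j$. Integrating out $y_j$ gives
$$
\Big|\int P_j(z,\cdot)f\,d\mu-f_j(z)\Big|\le\frac1n\sum_iE_c(t-t_i)\bar f(t_i). \tag{C.1}
$$
Put $R=K_j(z,\cdot)-P_j(z,\cdot)$. The left side of (C.1) equals $|\int Rf\,d\mu|$.

Write $R=\sum_a\psi_a\otimes R^{[a]}$, where the $\psi_a$ form the time basis and the $R^{[a]}$ are additive functions of the covariates. Give these functions the Lebesgue $L^2$ norm, under which their components are orthogonal. The Gram operator of $V$ is then well conditioned and block banded in $a$.

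For every $\psi_a\otimes\varphi\in V$, (C.1) gives $|\int R\,(\psi_a\otimes\varphi)\,d\mu|\le c^{-1/2}E_c(t-a/c)\|\varphi\|$. Lemma B.3 yields $\|R^{[a]}\|\le c^{-1/2}E_c(t-a/c)$. Therefore $\bar R(t')\le E_c(t-t')$.

Now fix $j'$ and $z'=(t',y')$, and let $f=P_{j'}(z',\cdot)$. Then $\bar f(t_i)\le E_c(t'-t_i)$, so (C.1) gives $|\int Rf\,d\mu|\le E_c(t-t')$. Applying (C.1) at $(j',z')$ to the function $R$ gives $|\int Rf\,d\mu-R_{j'}(z')|\le E_c(t-t')$. Thus every component of $R$ is at most $E_c(t-t')$ in modulus. Since $\kappa_d\ge2/3$, we conclude that $|K_j|\le Ck_j$.

For $z,z'$ in a common cell, $P_j(z,\cdot)-P_j(z',\cdot)$ satisfies the bound of Step one multiplied by $\rho(z,z')$. Repeating Step two for the functional $f\mapsto f_j(z)-f_j(z')$ gives the second bound of Assumption 3.1.

**Step three: the lower bound.** By Lemma B.3, the coefficients of the constant $1$ in a local basis are $O(D^{-1/2})$. Only boundedly many basis functions are nonzero at a point, so one of them has modulus at least $\sqrt D/C$ there.

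Choose such functions $\psi$ at $t$ and $\varphi$ at $y$. Let $f$ have the single nonzero component $f_j=\psi\otimes(\varphi-1\{j\ge2\}\int\varphi)$. Since $|\int\varphi|\le C/\sqrt d$, we have $f_j(z)^2\ge p/C$ and $\|f\|_{L^2(\mu)}\le C$. The reproducing property and Cauchy–Schwarz give $\int K_j(z,\cdot)^2d\mu\ge p/C$.

Finally, consider the trigonometric case. The basis is orthonormal under $\mu$, so
$$
K_j(z,w')=\mathsf D_c(t-t')\big(\mathsf D_d(y-y_j')-1\{j\ge2\}\big),\qquad\mathsf D_D(s)=\frac{\sin\pi Ds}{\sin\pi s}.
$$
The claims follow from $|\mathsf D_D|\le C\kappa_D$, $|\mathsf D_D'|\le CD\kappa_D$ and $\int K_j(z,\cdot)^2d\mu=c\,(d-1\{j\ge2\})$. ∎
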